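# The global phase diagram of the exact firing rate model for spiking networks with chemical and electrical synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large populations of quadratic integrate-and-fire neurons with Lorentzian heterogeneity, gap junctions and instantaneous chemical synapses are described by two firing rate equations. Their local bifurcations are known in closed form, and their Hopf bifurcation is always supercritical. Here we determine the global dynamics of these equations for all positive values of the heterogeneity and the electrical coupling. We prove that there is at most one limit cycle, and that it is hyperbolic and stable. For each fixed ratio of chemical to electrical coupling, the homoclinic bifurcations form a single arc, which joins the Takens-Bogdanov point to a unique Saddle-Node Separatrix Loop point. This yields a necessary and sufficient condition for collective oscillations. If the electrical coupling and the heterogeneity are fixed instead, the diagram contains no Saddle-Node Separatrix Loop point below a critical coupling, and at least two above it. For strong excitation, oscillations coexist with the low-activity state in an unbounded region, whose asymptotic slope we compute.

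## I. Introduction

Neurons communicate through chemical synapses and through gap junctions, and both kinds of contact take part in generating brain rhythms [1,2]. Their joint effect is hard to read off from a spiking network, which motivates low-dimensional mean-field descriptions. For quadratic integrate-and-fire (QIF) neurons such descriptions can be exact [3], by a mechanism related to the Ott-Antonsen ansatz [4].

Laing [5] included gap junctions by means of an approximation. Pietras, Devalle, Roxin, Daffertshofer and Montbrió [6] removed the approximation and obtained two firing rate equations (FRE). They computed the saddle-node and Hopf boundaries, and showed that the Hopf bifurcation is always supercritical. With a numerically computed homoclinic boundary, they described a phase diagram organized by a Cusp, a Takens-Bogdanov (TB) and a Saddle-Node Separatrix Loop (SNSL) point. Related scenarios had been found in other models [7,8].

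The FRE have since been extended to asymmetric spikes [9], related to the Kuramoto model at weak coupling [10], and shown to describe the long-time behavior of populations with Cauchy noise and non-Lorentzian initial voltages [11]. As far as we know, the theory of their oscillations has remained local, perturbative or numerical. Supercriticality concerns small amplitudes. It does not exclude large oscillations on the stable side of the Hopf boundary, coexisting rhythms, or further homoclinic boundaries.

Here we exclude all three and obtain the whole phase diagram. We prove that the scenario of [6] holds whenever the ratio of the two couplings is fixed. We also show that it must be modified at fixed electrical coupling and heterogeneity.

Several of our tools are classical. The use of straight lines in quadratic systems is surveyed in [12]. The reduction to a Liénard equation, Filippov's transformation, and the comparison of rescaled arcs belong to the method of Coppel [13], see also [14]. The Melnikov integral at a saddle-node loop was studied by Schecter [15]. What we add are slope estimates and integral identities that make these methods work for all parameters of the FRE.

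Sections II and III recall the network and the FRE. Section IV states the results, and Section V discusses them. The proofs are given in *Appendices A–D*.

## II. Quadratic integrate-and-fire neurons with electrical and chemical synapses

The network of [6] consists of $N$ neurons obeying
$$
\tau\dot V_j=V_j^2+\eta_j+g(v-V_j)+\hat J\tau\hat r, \tag{1}
$$
with $V_j$ reset from $+\infty$ to $-\infty$ at each spike. Here $v$ is the mean voltage and $\hat r$ the mean firing rate. The constants $g$ and $\hat J$ measure electrical and instantaneous chemical coupling. The currents $\eta_j$ follow a Lorentzian distribution with center $\eta$ and half-width $\Delta$.

## III. Firing Rate Model

We measure time in units of $\tau$ and put $r=\pi\tau\hat r$, $J=\hat J/\pi$. The FRE derived in [6] for $N\to\infty$ are
$$
\dot r=\Delta+2rv-gr,\qquad \dot v=v^2+\eta-r^2+Jr. \tag{2}
$$
Unless stated otherwise, **the phase space is $r>0$, the parameters $\Delta$ and $g$ are positive, and $\eta$ and $J$ are arbitrary.** Multiplying $r,v,g,J,1/t$ by $k>0$ and $\eta,\Delta$ by $k^2$ preserves (2), so we may set $\Delta=1$ when convenient.

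Let $s=1/r$, $x=\sqrt s$ and $U=(g-\Delta s)/2$. The first equation in (2) reads $\dot x=x(U-v)$. Differentiating, and using $\dot U=-\Delta x\dot x$, gives the Liénard equation
$$
\ddot x+f\dot x+h=0,\qquad f=2\Delta x^2-g,\qquad h=x\,\phi(s), \tag{3}
$$
where
$$
\phi(s)=\tfrac14(g-\Delta s)^2+\eta+\frac Js-\frac1{s^2}. \tag{4}
$$
We use $(x,w)$, with $w=\dot x$, as alternative coordinates. With primitives $F'=f$ and $H'=h$, the energy $\mathcal H=w^2/2+H(x)$ satisfies
$$
\dot{\mathcal H}=-fw^2. \tag{5}
$$
Thus gap junctions supply energy and heterogeneity removes it. The damping changes sign at $x_0=\sqrt{g/(2\Delta)}$.

## IV. Analysis of the Firing Rate Equations

### A. Fixed points

We first put the local analysis of [6] in a convenient form. Fixed points correspond to positive zeros of $\phi$. The quartic $s^2\phi$ is negative at $s=0$, and its roots add up to $2g/\Delta$. It therefore has a negative root, and one or three positive roots counted with multiplicity.

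We denote the positive roots by $s_1\le s_2\le s_3$, and the fixed points by $E_i=(r_i,v_i)$, with $x_i=\sqrt{s_i}$. If there is only one root, we set $x_2=\infty$. If there are three, then $s_3>2g/(3\Delta)$.

The Jacobian has trace $4v-g=-f$, determinant $2s\phi'(s)$, and discriminant
$$
f^2-8s\phi'(s)=D(r)\equiv g^2+8Jr-16r^2. \tag{6}
$$
Equation (6) is an identity in $s=1/r$. The eigenvalues are non-real exactly when
$$
r>r_F\equiv\tfrac14\left(J+\sqrt{g^2+J^2}\right),
$$
and we then call the fixed point a focus. Since $\phi'>0$ throughout this range, only $E_1$ can be a focus. If $s_2<s_3$, the low-activity state $E_3$ is a stable node.

The trace vanishes at $x_0$, and
$$
\phi(x_0^2)=\eta-\eta_H,\qquad \eta_H=\frac{4\Delta^2}{g^2}-\frac{g^2}{16}-\frac{2J\Delta}{g}. \tag{7}
$$
The Hopf boundary of [6] lies on $\eta=\eta_H$. The inequality $\eta>\eta_H$ is equivalent to $x_1<x_0<x_2$.

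If $s_1<s_2$, then $E_2$ is a saddle or, when $s_2=s_3$, a saddle-node with negative trace. In the latter case $x$ decreases along the center manifold. In both cases exactly one orbit $\Upsilon$ leaves $E_2$, and exactly one orbit $\Sigma$ reaches it, on the side $x<x_2$. If these orbits coincide and stay in $x<x_2$, they form a *separatrix loop*.

### B. Uniqueness of collective oscillations

**Theorem 1.** *Let $\Delta>0$ and $g>0$.*

1. *The FRE have at most one periodic orbit. It is hyperbolic and attracting, and it surrounds $E_1$ and no other fixed point.*
2. *Every trajectory converges to a fixed point, to the periodic orbit, or to a separatrix loop. For $\eta\le\eta_H$ there is neither a periodic orbit nor a separatrix loop.*
3. *Suppose that the fixed point is unique. For $\eta\le\eta_H$ it attracts every trajectory. For $\eta>\eta_H$ the periodic orbit exists and attracts every nonconstant trajectory.*

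This is the global form of the supercriticality found in [6]. In particular, saddle-node bifurcations of limit cycles never occur. The proof is in *Appendices A* and *B*.

### C. Phase diagram for a fixed ratio of chemical to electrical coupling

We now fix $g$ and $J$, and vary $(\eta,\Delta)$. By scaling, this is the same as fixing $J/g$.

Parameters with three roots are best labeled by the position of $E_2$, the only fixed point with nonpositive determinant. The map
$$
\Gamma(r,v)=\big(r^2-v^2-Jr,\ r(g-2v)\big)=(\eta,\Delta)
$$
is a bijection from
$$
\mathcal D=\{(r,v):\ r>0,\ v<g/2,\ (4v-g)^2\le D(r)\}
$$
onto this set of parameters. Multiple fixed points with negative trace correspond to the curve
$$
v_-(r)=\tfrac14\big(g-\sqrt{D(r)}\big),\qquad 0<r<r_F,
$$
which ends at the TB point $(r_F,g/4)$. This curve contains one Cusp, at $r=r_C$. On it, $E_2=E_3$ for $r<r_C$ and $E_1=E_2$ for $r>r_C$ (*Appendix C*).

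We speak of a saddle-node on an invariant circle (SNIC) when an orbit is homoclinic to a saddle-node along its center direction at both ends. An SNSL point is a parameter value with a separatrix loop at a saddle-node.

**Theorem 2.** *Fix $g>0$ and $J$, and consider the half-plane $\Delta>0$. There are a number $r_S\in(0,r_C)$ and a continuous function $v_L$ on $[r_S,r_F]$, of class $C^1$ for $r<r_F$, with the following properties.*

1. *One has $v_L=v_-$ at both endpoints and $v_-<v_L<g/4$ in between. A separatrix loop exists exactly on the arc $\Gamma(r,v_L(r))$, $r_S\le r<r_F$. This arc joins the only SNSL point to the TB point. Every orbit homoclinic to a saddle is one of these loops.*
2. *The SNIC points are exactly $\Gamma(r,v_-(r))$ with $0<r<r_S$.*
3. *The limit cycle exists if and only if $\eta>\eta_H$ and $(\eta,\Delta)$ lies outside*
$$
\mathcal Q=\Gamma\big(\{(r,v)\in\mathcal D:\ r\le r_S\ \text{ or }\ v\ge v_L(r)\}\big).
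$$

For $J=0$ this establishes the structure of the diagram drawn in [6]. The homoclinic boundary computed there bends back on itself. Theorem 2 shows that it is nevertheless a graph over the firing rate of the saddle.

### D. Phase diagram for fixed electrical coupling

In [6] the same three-point scenario was also attributed to the $(\eta,J)$ plane at fixed $g/\sqrt\Delta$. These diagrams turn out to be organized differently. Define
$$
\omega(y)=\sqrt{y^2-1-2\ln y},\qquad 
\kappa=\frac{2\int_0^1y^2\omega\,dy}{\int_0^1\omega\,dy}\approx0.28. \tag{8}
$$

**Theorem 3.** *Let $\Delta=1$ and $g>0$.*

1. *If $\eta>\eta_H$, and $E_2$ exists with $r_2\le1/(13g)$, then the limit cycle exists.*
2. *The SNIC points form a bounded subset of the $(\eta,J)$ plane. There is a constant $g_*>1/13$ such that this plane contains no SNIC or SNSL point for $g<g_*$, and at least two SNSL points for $g>g_*$.*
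3. *Fix $c>0$ and put $\eta=-cJ/g$. For all sufficiently large $J$ there are three distinct fixed points. The limit cycle then exists if $c<\kappa$, and does not exist if $c>\kappa$.*

Thus strong excitation removes the SNIC boundary, and oscillations coexist with the stable low-activity state in an unbounded region. The proof is in *Appendix D*.

## V. Conclusion and discussion

The FRE support at most one collective rhythm, and Theorem 2 determines where it exists. For $J=0$, the region found in [6] where this rhythm coexists with low activity is very small. Theorem 3 shows that it becomes large in excitatory networks. Gap junctions that destabilize a persistent state [6,7] can therefore leave a persistent oscillation in its place.

The results apply to asymmetric spikes, since these only shift $J/g$ [9]. They also apply to Cauchy noise, which only increases $\Delta$ [11].

Our theorems concern the FRE, and we make no claim about finite networks or synapses with their own kinetics. The function $v_L$ and the constant $g_*$ are not obtained in closed form, and the number 13 has not been optimized. We do not know whether there are exactly two SNSL points for every $g>g_*$.

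## Appendix A: Limit sets of the Firing Rate Equations

We use the Poincaré-Bendixson theorem in the following form [16]. A compact limit set of a planar flow with finitely many fixed points is a fixed point, a periodic orbit, or a union of fixed points and orbits connecting them.

**Lemma 1.** *Every forward trajectory stays in a compact subset of $r>0$.*

*Proof.* On $r=0$ we have $\dot r=\Delta>0$. Near infinity, the variable $\zeta=-1/(v+ir)=p+iq$ obeys
$$
\dot\zeta=1+(\eta+i\Delta)\zeta^2+(J-ig)\,q\,\zeta^2/|\zeta|^2 .
$$
The right side is Lipschitz at $\zeta=0$, so the flow extends to the Riemann sphere. Along the solution starting at $\zeta=0$, we have $p=t+O(t^2)$ and $\dot q=\Delta p^2+O(|q|)$. Hence $q>0$ for small $t>0$.

Thus every boundary point of the closed hemisphere $r\ge0$ enters its interior. The time-one image of this hemisphere is a compact, forward invariant subset of $r>0$. ∎

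**Lemma 2.** *Let $E=(r_E,v_E)$ be a fixed point with real eigenvalues. A nonconstant trajectory meets the line $r=r_E$ at most twice. An orbit homoclinic to another fixed point does not meet it.*

*Proof.* Let $e$ be an eigenvector. Its $r$-component is nonzero, because $\partial\dot r/\partial v=2r_E\ne0$. The field is quadratic, so its normal component on the line $E+\sigma e$ is $C\sigma^2$ for some constant $C$. One of the closed half-planes bounded by this line, say $\Pi$, is therefore forward invariant.

On $r=r_E$ we have $\dot r=2r_E(v-v_E)$. Successive crossings thus alternate between two half-lines, one inside $\Pi$ and the other outside. Three crossings would force the trajectory to leave $\Pi$.

If an orbit homoclinic to $E'\ne E$ meets $r=r_E$, it crosses both half-lines. Then $E'$ lies both in $\Pi$ and in the closure of its complement, hence on the eigenline. This gives $C=0$, so the eigenline is invariant and cannot be crossed, a contradiction. ∎

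At a maximum of $x(t)$ on a nonconstant trajectory we have $h>0$, and at a minimum $h<0$. Lemma 2 therefore has three consequences.

* A periodic orbit or separatrix loop requires $E_1$ to be a focus. It surrounds $E_1$ and lies in $x<x_2$.
* If $s_2<s_3$, an orbit homoclinic to $E_2$ stays in $x<x_2$, since a maximum beyond $x_2$ would lie beyond $x_3$.
* If $s_1=s_2<s_3$, there is no such orbit, because $\frac{d}{dt}(w+F)=-h>0$ for $x<x_2$.

**Lemma 3.** *Every trajectory converges to a fixed point, a periodic orbit, or a separatrix loop.*

*Proof.* If $x(t)$ is eventually monotone, the limit set is an invariant subset of a line $x=\text{const}$, hence a fixed point.

Otherwise $x(t)$ crosses zeros of $h$ infinitely often. By Lemma 2, $E_1$ is a focus and eventually $x<x_2$. The successive maxima of $x$ then form a monotone sequence on the transversal $\{w=0,\ x_1<x<x_2\}$. If they tend to $x_1$, the trajectory converges to $E_1$. If not, the limit set does not contain $E_1$. It is then a periodic orbit, or consists of $E_2$ and homoclinic orbits in $x<x_2$. ∎

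### The unstable separatrix

Let $s_1<s_2$. The orbit $\Upsilon$ leaves $E_2$ with $w<0$. Unless it converges directly to $E_1$, it turns at some $x=a<x_1$ and continues with $w>0$. We distinguish three types of parameters.

* *Out:* this upper arc crosses $x=x_2$.
* *Loop:* this upper arc converges to $E_2$.
* *In:* $\Upsilon$ converges to $E_1$ along one of these arcs, or returns to $w=0$ at some $b\in(x_1,x_2)$.

In the last situation, the two arcs and the segment $[b,x_2]$ of the axis bound a forward invariant region. Near $E_2$ this region lies in $w\le0$, whereas $\Sigma$ arrives with $w>0$. By Lemma 3, for type *in* the orbit $\Upsilon$ therefore converges to $E_1$ or to a periodic orbit. In particular, separatrix loops occur exactly for type *loop*.

## Appendix B: Uniqueness of the limit cycle

Set $\Delta=1$, $F=\frac23x^3-gx$ and $B=\eta-\eta_H$. A periodic orbit meets each of the transversals $\{w=0,\ x<x_1\}$ and $\{w=0,\ x_1<x<x_2\}$ once. Like a loop, it thus consists of an upper and a lower graph over $x$. By (5), periodic orbits and loops must cross $x=x_0$.

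### 1. Comparison of arcs

Use $z=F(x)-F(x_0)\ge0$ as a coordinate on each side of $x_0$. Let $\psi_L(z)$ and $\psi_R(z)$ be the values of $\psi=h/f$ on the left and on the right. Orbits satisfy
$$
w\,\frac{dw}{dz}=-\psi_i-w,\qquad i=L,R. \tag{B1}
$$
An arc that leaves $x=x_0$ on side $i$, turns once and returns gives solutions $w_i^+>0>w_i^-$ on an interval $[0,z_i)$. Both vanish at $z_i$. The same holds for the two pieces of a loop in $x>x_0$. Subtracting their equations and integrating gives
$$
\mathcal A_i\equiv\int_0^{z_i}(w_i^+-w_i^-)\,dz=\tfrac12\big[w_i^+(0)^2-w_i^-(0)^2\big]. \tag{B2}
$$

**Lemma 4.** *Let $w_1,w_2$ be continuous on $[0,z^*]$, have the same strict sign on $[0,z^*)$, and solve (B1) with $\psi_1,\psi_2$. Assume $|w_1(0)|\le|w_2(0)|$ and one of the following:*

*(a) $\psi_1>\psi_2$ on $(0,z^*)$;*

*(b) $\psi_1-\psi_2$ has a single zero, where it changes from positive to negative, $w_1(z^*)=0$, and $1/w_1$ is integrable.*

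*Then $|w_1|<|w_2|$ on $(0,z^*)$.*

*Proof.* The derivative of
$$
(w_1^2-w_2^2)\exp\int_0^z\frac{2\,dz'}{w_1+w_2}
$$
has the sign of $\psi_2-\psi_1$. This function is nonpositive at $0$. In case (a) it decreases strictly. In case (b) it decreases and then increases, both strictly, and it is nonpositive at $z^*$. ∎

We also need the partial fraction decomposition
$$
\psi=\frac3{16}F+\frac{Bx}{f}+\frac{2-gJ}{g^2x}+\frac1{gx^3}, \tag{B3}
$$
which is checked by multiplying by $f/x$.

### 2. Absence of oscillations for $\eta\le\eta_H$

Suppose that $B\le0$ and that there is a periodic orbit or a loop. It crosses $x_0$, so $x_0<x_2$, and then $B\le0$ forces $x_0\le x_1$. Since $E_1$ is a focus, (6) gives $J<2r_1\le4/g$.

Let $a<x_0<b$ satisfy $F(a)=F(b)$. Then $a^2+ab+b^2=3g/2$, so $p=ab<g/2$. By (B3),
$$
\psi(b)-\psi(a)=B\left(\frac b{f(b)}-\frac a{f(a)}\right)-\frac{b-a}{p}\left(\frac{2-gJ}{g^2}+\frac3{2p^2}\right).
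$$
The first term is nonpositive. The last bracket exceeds $(8-gJ)/g^2>0$. Hence $\psi_L>\psi_R$.

Consider a left and a right arc with $w_L^+(0)=w_R^+(0)$ and $|w_L^-(0)|\le|w_R^-(0)|$. Lemma 4(a) gives $|w_L^\pm|<|w_R^\pm|$ on their common interval. Thus $z_L\le z_R$ and $\mathcal A_L<\mathcal A_R$, which contradicts (B2). This excludes periodic orbits and loops.

If $E_1$ is a focus with zero trace, then $x_1=x_0$ and the same argument applies. It shows that each turn strictly reduces $|w|$ at $x=x_0$. Such a focus is therefore asymptotically stable.

### 3. Slope estimates for $\eta>\eta_H$

Let $B>0$ and let a periodic orbit exist. Differentiating first (B3), and then $\psi=x\phi/f$ with the help of (6), gives
$$
\frac{d\psi}{dz}=\frac3{16}-\frac{B(2s+g)}{f^3}-\frac{(2-gJ)s+3g}{g^2s^2f}, \tag{B4}
$$
$$
\frac{d\psi}{dz}=\frac14-\frac{D(1/s)}{4f^2}-\frac{(2s+g)\phi}{f^3}. \tag{B5}
$$

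For $x\le x_1$ we have $s<g/2$ and $0<-f<g$. Also $D(1/s)<0$, because $E_1$ is a focus. This means $Js<2-g^2s^2/8$, so that
$$
(2-gJ)s+3g>g+g^3s^2/8 .
$$
By (B4),
$$
\psi_L'>\frac3{16}+\frac1{g^2s^2}+\frac18>\frac5{16}+\frac4{g^4}. \tag{B6}
$$

For $x_0<x<x_2$, both $f$ and $\phi$ are positive. If $gJ\ge4$, then $r<2/g\le J/2$, so $D>0$ and (B5) gives $\psi_R'<1/4$. If $gJ<4$, then $(gJ-2)s-3g<f$, and (B4) gives $\psi_R'<3/16+1/(g^2s^2)$. In both cases
$$
\psi_R'<\frac14+\frac4{g^4}. \tag{B7}
$$

For $k\ge1$, consider the difference
$$
k^{-1}\psi_R(kz)-\psi_L(z) \tag{B8}
$$
on the range where $z\le z_L$ and $kz\le z_R$. It is positive for $z\le z(x_1)$, since there $\psi_L\le0<\psi_R$. For larger $z$ it decreases strictly, by (B6) and (B7). It thus has one of the sign patterns required in Lemma 4.

### 4. Proof of Theorem 1

On a periodic orbit $w_L^\pm(0)=w_R^\pm(0)$, so $\mathcal A_L=\mathcal A_R$. Its nontrivial Floquet multiplier is $\exp(-\oint f\,dt)=\exp(T_L-T_R)$, where
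$$
T_i=\int_0^{z_i}\left(\frac1{w_i^+}+\frac1{|w_i^-|}\right)dz
$$
is the finite integral of $|f|\,dt$ over side $i$.

If $z_R\le z_L$, Lemma 4 and (B8) with $k=1$ give $|w_R^\pm|<|w_L^\pm|$. Then $\mathcal A_R<\mathcal A_L$, which is impossible. Hence $k=z_R/z_L>1$.

The functions $\tilde w^\pm(z)=w_R^\pm(kz)/k$ solve (B1) with $k^{-1}\psi_R(kz)$. They vanish at $z_L$, and $|\tilde w^\pm(0)|<|w_L^\pm(0)|$. Lemma 4 gives $|\tilde w^\pm|<|w_L^\pm|$, and therefore
$$
T_R=\int_0^{z_L}\left(\frac1{\tilde w^+}+\frac1{|\tilde w^-|}\right)dz>T_L .
$$
Every periodic orbit is thus hyperbolic and attracting.

Two periodic orbits would bound an annulus without fixed points. The backward limit set of a nonperiodic orbit in this annulus would be a periodic orbit that is not attracting. This proves part 1.

Part 2 follows from Lemma 3 and Section B.2. Part 3 follows from part 2, because $E_1$ is a source when $\eta>\eta_H$. ∎

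## Appendix C: Homoclinic and SNIC boundaries

### 1. Saddle-node boundaries

Let $(r,v)$ be a multiple fixed point. Write
$$
u=g/2-v=\varrho\cos\chi,\quad r=\varrho\sin\chi,\quad g=K\sin\Phi,\quad J=-K\cos\Phi,
$$
with $\varrho,K>0$, $0<\chi<\pi/2$ and $0<\Phi<\pi$. The determinant vanishes when $2\varrho=K\sin(\Phi-\chi)$, so $\chi<\Phi$. The trace is $-K\sin(\Phi-2\chi)$, and
$$
\frac{dr}{d\chi}=\frac K2\sin(\Phi-2\chi),\qquad \frac{d\Delta}{d\chi}=K\varrho\sin(\Phi-3\chi). \tag{C1}
$$
The curve $v=v_-(r)$ therefore corresponds to $0<\chi<\Phi/2$.

In terms of the rate $\rho$, the two remaining roots solve $\rho^2-(J-2r)\rho-u^2=0$. At $\rho=r$ this polynomial equals $-\frac12K\varrho\sin(\Phi-3\chi)$. Hence $E_1\ne E_2=E_3$ for $\chi<\Phi/3$, and $E_1=E_2\ne E_3$ for $\chi>\Phi/3$. The value $\chi=\Phi/3$ defines $r_C$.

### 2. Separatrices and the limit cycle

In the variables $R=r-r_2$ and $V=v-v_2$, the FRE read
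$$
\begin{aligned}
\dot R&=P\equiv2RV+(2v_2-g)R+2r_2V,\\
\dot V&=Q\equiv V^2-R^2+(J-2r_2)R+2v_2V .
\end{aligned}\tag{C2}
$$
We regard $\mu=(r_2,v_2)$ as the parameter. Near any value with $s_1<s_2$, the orbits $\Upsilon$ and $\Sigma$ lie locally on graphs $V=G^{u}(R,\mu)$ and $V=G^{s}(R,\mu)$. These functions vanish at $R=0$ and are $C^2$ in $R$ and all parameters.

At a saddle this is the stable manifold theorem. At a saddle-node we use the parameter-dependent center and strong stable manifolds [15,17], which are defined for a full neighborhood of $\mu$. For nearby $\mu\in\mathcal D$, the branch $R>0$ of the center manifold contains no fixed point and is traversed outward, so it is indeed $\Upsilon$.

It follows that the types *in* and *out* are open among parameters with $s_1<s_2$. Indeed, each is decided by transversal crossings or by convergence to a stable node.

**Lemma 5.** *For type in, the limit cycle exists exactly when $\eta>\eta_H$. For types loop and out, $E_1$ is a source and there is no limit cycle.*

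*Proof.* For type *in* and $\eta>\eta_H$, the point $E_1$ is a source, so $\Upsilon$ converges to the limit cycle. For $\eta\le\eta_H$ there is none, by Theorem 1.

For type *out*, the arc of $\Upsilon$ and a segment of $x=x_2$ bound a compact, backward invariant region with $\Sigma$ in its interior. The backward limit set of $\Sigma$ is not a periodic orbit, by Theorem 1. It does not contain $E_2$, since otherwise $\Sigma$ would coincide with or accumulate on $\Upsilon$, which leaves the region. It therefore contains $E_1$. So no periodic orbit surrounds $E_1$, and $E_1$ is not asymptotically stable. By Section B.2, its trace is positive.

For type *loop*, Theorem 1 gives $x_1<x_0<x_2$. Thus $E_1$ is a source and the divergence $-f$ is negative at $E_2$. The return map on the inner side of the loop extends continuously to the loop. Its derivative is a bounded factor times $\exp(-\int f\,dt)$, which tends to zero because the time spent near $E_2$ diverges. The loop therefore attracts from inside. Between it and a limit cycle there would be a periodic orbit that is not attracting, contrary to Theorem 1. ∎

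### 3. Splitting of a separatrix loop

Consider a loop, and choose $t=0$ at its maximum of $R$. There $\dot R=0$ and $\dot V<0$. For nearby $\mu$, let $\Upsilon$ and $\Sigma$ cross the line $V=V(0)$ near this point at $R^u$ and $R^s$. Put $\delta=R^u-R^s$.

If $\delta>0$, the upper arc of $\Upsilon$ in the $(x,w)$ plane lies above $\Sigma$, and the type is *out*. If $\delta<0$, it lies below $\Sigma$, and the type is *in*.

Let $\theta=4v_2-g<0$ be the trace at $E_2$. The divergence of (C2) is $4V+\theta$. Along the loop define
$$
e(t)=\exp\Big(-\int_0^t(4V+\theta)\,dt'\Big),\qquad \langle\Psi\rangle=\int_{-\infty}^{\infty}e\,\Psi\,dt .
$$
The product $e\,(R^2+V^2)$ decays exponentially at both ends. For $t\to-\infty$ this follows from $\theta<0$. For $t\to+\infty$ its exponent is $\lambda_--\lambda_+$, where $\lambda_-<0\le\lambda_+$ are the eigenvalues at $E_2$.

On either separatrix, the variational equation gives
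$$
\frac d{dt}\Big[e\,(\dot R\,\partial_\mu V-\dot V\,\partial_\mu R)\Big]=e\,(P\,\partial_\mu Q-Q\,\partial_\mu P).
$$
Near $E_2$ the square bracket equals $e\dot R\,\partial_\mu G^{u,s}=O(eR^2)$, so it tends to zero. Integration yields Melnikov's formula
$$
|\dot V(0)|\,\partial_\mu\delta=\langle P\,\partial_\mu Q-Q\,\partial_\mu P\rangle .
$$
By (C2), its two components are
$$
M_r=-2\langle RP+VQ\rangle,\qquad M_v=2\langle VP-RQ\rangle. \tag{C3}
$$

For every quadratic form $\Psi(R,V)$, integrating $d(e\Psi)/dt$ gives $\langle\dot\Psi-(4V+\theta)\Psi\rangle=0$. The choices $\Psi=R^2$, $RV$ and $V^2$ yield
$$
\begin{aligned}
4r_2\langle RV\rangle&=g\langle R^2\rangle,\\
\langle R(R^2+V^2)\rangle&=(J-2r_2)\langle R^2\rangle+2r_2\langle V^2\rangle,\\
2\langle V(R^2+V^2)\rangle&=2(J-2r_2)\langle RV\rangle+g\langle V^2\rangle .
\end{aligned}\tag{C4}
$$
Put $k=g/(4r_2)$ and $A=\langle R^2\rangle$. By the first identity,
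$$
\Theta\equiv\langle(V-kR)^2\rangle=\langle V^2\rangle-k^2A .
$$
We have $\Theta>0$, since a loop is not contained in a line. The other two identities remove all cubic terms from (C3), and leave
$$
M_v=8r_2\Theta>0, \tag{C5}
$$
$$
M_r=-(g+4v_2)(\Theta+k^2A)-\Big(\frac{gJ}{r_2}-3g+4v_2\Big)A .
$$

On the curve $v_2=v_-(r_2)$ we have $Jr_2=2r_2^2+2v_2^2-gv_2$ and $v_-'=(J-4r_2)/\theta$. Substitution gives
$$
M_r+v_-'M_v=\frac{g^2-8gv_2-16r_2^2}{\theta}\left(\Theta+\frac{\theta^2A}{16r_2^2}\right). \tag{C6}
$$
To find its sign, write the quartic $s^2\phi$ in the variable $y=\Delta s$ and divide out its double root. What remains is a positive multiple of $y^2-4v_2y-4r_2^2$. Evaluating at $y=g/2$ and using (7), we see that $g^2-8gv_2-16r_2^2$ has the sign of $\eta-\eta_H$. This is positive at a loop. Hence **(C6) is negative**.

### 4. Proof of Theorem 2

Consider a path of parameters along which $\delta$ has positive derivative at every loop. Then the types occur in the order *in*, *loop*, *out*, with at most one loop. Indeed, a loop is immediately followed by type *out*. An interval of type *out* cannot end at type *in*, which is open, nor at a loop, which is preceded by type *in*.

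*The saddle-node curve.* By (C6), this ordering holds on $v=v_-(r)$ as $r$ decreases from $r_C$ to $0$. Near $r_C$, the point $E_1$ is close to $E_2$ and is therefore a sink. By Lemma 5, the type is *in*.

As $r\to0$ we have $\mu\to(0,0)$, and (C2) tends to the FRE with $\Delta=\eta=0$. For that system $f=-g$, the function $\phi$ has one simple positive zero, and $H\to\infty$ as $x\to0$ or $x\to\infty$. By (5) and LaSalle's principle, every orbit in $R>0$ tends backward to this fixed point, which is a hyperbolic source.

This applies to a branch of the strong stable manifold of the origin, whose tangent is $(R,V)=(g,-J)$. By continuity, $\Sigma$ emanates from the source $E_1$ for small $r>0$. There is then neither a loop nor a limit cycle, so the type is *out*.

Consequently there is exactly one loop on this curve, at some $r_S\in(0,r_C)$.

*The segments $r_2=r$.* By (C5), the ordering holds as $v_2$ increases from $v_-(r)$ to $g/4$. For $v_2\ge g/4$ we have $f<0$ on $x<x_2$. The energy then increases along $\Upsilon$, while $H\le H(x_2)$ on $[x_1,x_2]$. So the type is *out*.

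For $r<r_S$ the segment starts with type *out*, and for $r=r_S$ it starts with the loop. For $r_S<r<r_C$ it starts with type *in*. For $r_C\le r<r_F$, the point $E_1$ is a sink just after the start, so the type there is again *in*.

Hence each $r\in(r_S,r_F)$ has exactly one loop, at some $v_L(r)\in(v_-(r),g/4)$. By (C5), (C6) and the implicit function theorem, $v_L$ is $C^1$ up to $r_S$, with $v_L(r_S)=v_-(r_S)$. As $r\to r_F$ it is squeezed to $g/4$. Together with the consequences of Lemma 2, this proves part 1.

*The SNIC points.* There is no homoclinic orbit at a saddle-node $E_1=E_2$. At a saddle-node $E_2=E_3$, types *in* and *loop* are not SNIC points.

For type *out*, $\Upsilon$ leaves the backward invariant region that contains $E_1$ and $\Sigma$. By Theorem 1 and Lemma 5, it converges to $E_2$. It remains to exclude its arrival along the other strong stable branch, which lies in $x>x_2$, $w<0$.

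Rescale to $\Delta=1$ and put $z_2=z(x_2)$. For $x>x_2$, the quantities $f$, $\phi$ and $D$ are positive, so (B5) gives $\psi<(z-z_2)/4$. The branch satisfies $d|w|/dz=1-\psi/|w|$ and starts with slope 1. It cannot reach the line $|w|=(z-z_2)/2$, where its slope would exceed $1/2$. It therefore stays in $x>x_2$ and is not $\Upsilon$. This proves part 2.

*The limit cycle.* Outside $\Gamma(\mathcal D)$, part 3 follows from Theorem 1. If $v_2\ge g/4$ or $s_1=s_2$, then $\eta\le\eta_H$ and there is no cycle. In all remaining cases, $\mathcal Q$ consists exactly of the types *loop* and *out*, and Lemma 5 applies. ∎

## Appendix D: Networks with fixed electrical coupling

We set $\Delta=1$ and prove the three parts of Theorem 3.

### 1. An explicit condition for oscillations

Suppose that $x_1<x_0<x_2<\infty$ and that the type is *loop* or *out*. By Lemma 5, it suffices to show that $s_2<13g$.

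The arcs of $\Upsilon$ are graphs $w^-<0<w^+$ over $(a,x_2)$. With $\Omega=w^+-w^-$, they satisfy $\frac12[(w^+)^2-(w^-)^2]'=-f\Omega$. Hence
$$
\Omega<2w^+\ \text{ on }(a,x_0],\qquad \int_a^{x_2}f\Omega\,dx=-\tfrac12w^+(x_2)^2\le0. \tag{D1}
$$

Put $y=x/x_2$ and $\hat w=\gamma(1-y)^{3/2}y^{-1/2}$, with $\gamma$ chosen so that $\hat w(x_0)=w^+(x_0)$. The derivative of
$$
\mathcal E=\big[(w^+)^2-\hat w^2\big]\exp\int_{x_0}^x\frac{2f\,dx'}{w^++\hat w}
$$
has the sign of $1-\Xi$, where
$$
\Xi=\frac{h}{|\hat w\hat w'|}+\frac f{|\hat w'|}.
$$
Let $s_-$ be the negative root of $s^2\phi$. The first term of $\Xi$ is a positive constant times
$$
(s-s_-)\Big(1-\frac{s_1}s\Big)\frac{s_3-s}{s_2-s}\cdot\frac{y(1+y)^2}{1+2y}.
$$
It is negative for $x<x_1$ and increasing for $x\ge x_1$. The second term is negative for $x<x_0$. It is increasing for $x\ge x_0$, because $\hat w$ is convex and decreasing. Thus $\Xi$ increases on $[x_0,x_2)$, and $\Xi<\Xi(x_0)$ on $(a,x_0)$.

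Near $x_2$ we have $(w^+)'\le-f$, so $w^+\ge F(x_2)-F(x)>\hat w$ and $\mathcal E>0$. Since $\mathcal E(x_0)=0$, this forces $\Xi(x_0)<1$. Hence $\mathcal E<0$ on $(a,x_0)$. On $(x_0,x_2)$ the function $\mathcal E$ first increases and then possibly decreases, so it is positive there.

We obtain $\Omega<2\hat w$ where $f<0$, and $\Omega>\hat w$ where $f>0$. With $y_0=x_0/x_2$, (D1) gives
$$
0\ge\int_0^{x_2}f\hat w\,dx+\int_0^{x_0}f\hat w\,dx
\ge2\gamma x_2^3\left[\frac{3\pi}{128}(1-16y_0^2)-\frac85y_0^{5/2}\right].
$$
Here the first integral was evaluated with the Beta function, and in the second we used $(1-y)^{3/2}\le1$.

The bracket decreases with $y_0$. At $y_0^2=1/26$ it exceeds $0.0283-0.0273>0$. Therefore $g/(2s_2)=y_0^2>1/26$, which proves part 1. ∎

### 2. The number of SNSL points

At an SNIC or SNSL point, $s_1<s_2=s_3$ and $E_1$ is a source. Section D.1 gives $s_2<13g$.

The four roots of $s^2\phi$ have sum $2g$ and product $-4$. Hence $|s_-|<3s_2$ and $4=|s_-|s_1s_2^2<3s_2^4$. Together with $\phi'(s_2)=0$, this yields
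$$
1<s_2<13g,\qquad J=\tfrac12s_2^2(s_2-g)+\frac2{s_2}. \tag{D2}
$$
So $g>1/13$ at all such points. Moreover, $J$ is bounded when $g$ is bounded, and so is $\eta$, since $\phi(s_2)=0$.

By Theorem 2 and scaling, each ratio $j=J/g$ has exactly one SNSL point with $\Delta=1$. Denote its electrical coupling by $g_S(j)$. This function is continuous, because the types *in* and *out* are open with respect to all parameters.

By (D2), $g_S(j)\to\infty$ as $j\to\pm\infty$. It therefore has a minimum $g_*>1/13$, and takes every larger value at least twice.

Finally, (C1) shows that at fixed $(g,J)$ the SNIC points have smaller $\Delta$ than the SNSL point. After rescaling to $\Delta=1$, they satisfy $g>g_S(j)\ge g_*$. This proves part 2. ∎

### 3. Strong excitation

Let $\nu=c/g$, $\eta=-\nu J$ and $J\to\infty$. Then $\phi/J\to1/s-\nu$ locally uniformly on $s>0$. Since $\phi$ is negative near $0$ and positive near $\infty$, there are three roots, with $s_1\to0$, $s_2\to1/\nu$ and $s_3\to\infty$. In particular, $E_1$ is a source.

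Normalize $H(x_2)=0$. Then $-2H(x)=\int_s^{s_2}\phi\,ds'$, and for $x<x_2$,
$$
-2H(x)/J\to\omega(\sqrt\nu\,x)^2,\qquad -2H(x)\le CJ(1+|\ln x|),
$$
where $C$ denotes constants independent of $J$.

Follow $\Upsilon$ along its lower and upper arcs. The upper arc ends at $b<x_2$ for type *in*, and at $b=x_2$ otherwise. The final energy $\mathcal H_{\rm end}$ is negative for type *in*, zero for *loop*, and positive for *out*.

Let $m$ be the maximum of $|\mathcal H|$ on these arcs. Then $w^2\le2m+CJ(1+|\ln x|)$. Since $d\mathcal H=-f|w|\,|dx|$, we get $m\le C(\sqrt m+\sqrt J)$, and so $m=O(\sqrt J)$.

The turning point satisfies $a<x_1\to0$. Also $b\to\nu^{-1/2}$, because $-H(b)\le m$ and $-H$ decreases on $(x_1,x_2)$. On both arcs $|w|/\sqrt J\to\omega(\sqrt\nu\,x)$. Dominated convergence now gives
$$
\frac{\mathcal H_{\rm end}}{\sqrt J}\to-2\int_0^{\nu^{-1/2}}(2x^2-g)\,\omega(\sqrt\nu\,x)\,dx
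=2\nu^{-3/2}(c-\kappa)\int_0^1\omega\,dy .
$$
For large $J$ the type is therefore *in* if $c<\kappa$, and *out* if $c>\kappa$. In the first case $\Upsilon$ converges to the limit cycle, since $E_1$ is a source. In the second case there is no limit cycle, by Lemma 5. This proves part 3. ∎
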